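\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf How Many Homophily Effects Can One Network Reveal? Minimax Limits in a Directed Network Model with Many Nodal Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the limits of estimating and selecting nodal homophily in the directed network model of Xing, Wang, Wood and Zou (2025). We consider dense networks with $n$ nodes, $N=n(n-1)/2$ dyads, $m$ bounded i.i.d.\ nodal features, product similarity and at most $s$ nonzero effects. We assume $n\le m\le\exp(n^{1/2-\delta})$, $9\le s\le m^{1/2-\delta}$ and $s\log m=o(N)$. Conditionally on the features, the minimax Euclidean error for the homophily coefficients is of order
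\[
\sqrt{s\log m/N}+s(\log m)^{3/2}/N .
\]
The second term has no counterpart for independent dyadic covariates. It arises because many weak effects can imitate one strong effect. For $m\ge n^5$, uniform consistency therefore ends at $s\asymp N/(\log m)^{3/2}$, before the usual limit $N/\log m$. We also determine the order of the smallest homophily effect that can be selected reliably, and the sparsity at which uniform $\sqrt N$-consistency ends. For superpolynomial $m$, the new term persists, up to a factor $\log n$, for every bounded feature matrix with small pairwise correlations.
\end{abstract}

\section{Introduction}

Network data often come with long lists of nodal attributes, such as the musical tastes of users or the keywords of authors. Each attribute suggests a homophily effect, and the analyst has to decide from a single network which of these effects are present.

Dyad-independent models, which go back to Holland and Leinhardt (1981), are a standard framework for this task. Graham (2017) and Yan et al.\ (2019) study homophily with a fixed number of covariates. Stein and Leng (2021) regularize the degree parameters, but keep the covariate dimension fixed and take the covariates to be independent across pairs. Xing et al.\ (2025) attach a homophily effect, an out-edge effect and an in-edge effect to each of $m$ nodal features. For fixed $m$, they establish $\sqrt N$-consistency and oracle properties of an adaptive lasso, where $N$ is the number of dyads. We ask how far such guarantees can be extended, by any method, when $m$ and the number $s$ of active effects grow.

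Given the features, the model is a multinomial regression with $N$ independent responses. The theory of sparse regression then suggests the error $\sqrt{s\log m/N}$, and consistency whenever $s\log m=o(N)$ (Raskutti et al., 2011; Verzelen, 2012; Abramovich and Grinshtein, 2016). That rate requires well-behaved sparse eigenvalues. The homophily design is a self Khatri--Rao product, for which Fengler and Jung (2019), building on Adamczak et al.\ (2011), prove the restricted isometry property for $s\lesssim n^2/\log^2(em/n^2)$. These results leave open whether anything is lost statistically between $N/\log^2m$ and $N/\log m$.

We show that there is a loss, and we find its exact order. Under Conditions (C1) and (C2) below, which describe bounded i.i.d.\ features and the ranges of $m$ and $s$, the conditional minimax rate in dense networks is
\[
\sqrt{\frac{s\log m}{N}}+\frac{s(\log m)^{3/2}}{N}.
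\]
The second term also governs selection. If $m\ge n^5$ and $s$ is a large multiple of $N/(\log m)^{3/2}$, then in the worst case no method can tell a homophily coefficient equal to $1$ from one equal to $0$. For superpolynomial $m$, a lower bound that is smaller only by a factor $\log n$ holds for every bounded, weakly correlated feature matrix.

The lower bounds are the main contribution. The closest ones that we know concern a single regression coefficient. Cai and Guo (2017) and Javanmard and Montanari (2018) exploit an unknown covariance of a random design. Their bounds are of order at most $N^{-1/2}+s\log m/N$, which does not exceed the usual Euclidean rate. Armstrong et al.\ (2020) treat fixed designs under convex constraints on the nuisance coefficients. Here the design is fixed and the sparsity is exact. We use moment-matching priors, an idea from Lepski et al.\ (1999) and Cai and Low (2011) that Fan et al.\ (2026) have applied to empirical Bayes regression. For non-random features we also adapt a rank argument of Alon (2009).

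Section 2 describes the model. Section 3 gives the estimators and the main theorems, and Section 4 concludes. All proofs are in the Appendix.

\section{A Directed Network Model with Many Nodal Features}

Let $X=(X_{ij})$ be the adjacency matrix of a directed graph on $[n]=\{1,\dots,n\}$, and let $\mathcal D=\{(i,j):i\ne j\}$, so that $|\mathcal D|=2N$. The feature matrix $V=(v_{ik})\in[-1,1]^{n\times m}$ has columns $v_1,\dots,v_m$. For $\theta=(\theta_1,\theta_2,\gamma,\zeta,\eta)\in\R^{2+3m}$, define $u(\theta)\in\R^{\mathcal D}$ by
\[
u_{ij}(\theta)=\theta_2+\sum_{k=1}^m\big(\gamma_kv_{ik}v_{jk}+\zeta_kv_{ik}+\eta_kv_{jk}\big),
\]
and let
\begin{equation}\label{model}
\Pb_\theta(X=x)\propto\exp\Big\{\theta_1\sum_{i<j}x_{ij}x_{ji}+\sum_{i\ne j}u_{ij}(\theta)x_{ij}\Big\}.
\end{equation}
This is the model of Xing et al.\ (2025) with similarity $w(v,v')=vv'$ and $g(v)=v$. The parameters $\theta_1$ and $\theta_2$ describe reciprocity and density. Our target is the homophily vector $\gamma$, and the nodal effects $\zeta,\eta$ are nuisance parameters. The probability $\Pb_\theta$ is always conditional on $V$.

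\begin{example}[Binary features]
If $v_{ik}=\pm1$, the matching indicator $1\{v_{ik}=v_{jk}\}$ equals $(1+v_{ik}v_{jk})/2$. The usual homophily terms for dummy variables are therefore covered, after rescaling $\gamma$ and shifting $\theta_2$.
\end{example}

\begin{example}[A benchmark]\label{bench}
Suppose the $v_{ik}$ are independent fair signs. The covariate vector $(v_{ik}v_{jk})_{k\le m}$ of each dyad is uniform on $\{\pm1\}^m$, and the vectors of any two dyads are independent. As a benchmark, omit the nodal effects and make these $N$ vectors mutually independent. The design is then a restricted isometry for $s\log m=o(N)$ (Baraniuk et al., 2008), and the argument of Lemma \ref{pred} gives the error $\sqrt{s\log m/N}$, conditionally on the design. Any loss in \eqref{model} relative to this rate is invisible in the joint law of two dyads' covariates.
\end{example}

\section{Methodology}

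\subsection{Reparameterization and Regularized Estimation}

Write $L=\log m$. The dyad $e=\{i<j\}$ has sufficient statistic $T_e=(X_{ij}X_{ji},X_{ij},X_{ji})$ and natural parameter $\beta_e(\theta)=(\theta_1,u_{ij}(\theta),u_{ji}(\theta))$. Its log-partition function is
\[
\Phi(b)=\log(1+e^{b_2}+e^{b_3}+e^{b_1+b_2+b_3}).
\]
Fix $B\ge3$ and put $\mathcal B=[-B,B]^3$. Let $\DF(\theta)$ count the nonzero entries of $(\gamma,\zeta,\eta)$. We work on the parameter space
\[
\Theta_s=\{\theta:\DF(\theta)\le s,\ \mathcal E(\theta)\le sL\},\qquad
\mathcal E(\theta)=\sum_e\dist\{\beta_e(\theta),\mathcal B\}^2 .
\]
The second constraint slightly relaxes the usual dense-network assumption of bounded natural parameters; see Remark \ref{strict}.

Let $\mathcal L$ be the log-likelihood. The network BIC of Xing et al.\ (2025) amounts to adding $\sqrt N\log N$ to $-\mathcal L$ for each nonzero coefficient. Since $-\mathcal L(0)=N\log4$, it prefers the empty model to every fit with more than $\sqrt N\log4/\log N$ such coefficients. To reach larger $s$, we use a penalty of the type of Foster and George (1994):
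\begin{equation}\label{est}
\hat\theta\in\arg\min_\theta\big\{-\mathcal L(\theta)+\mathcal E(\theta)+\lambda L\,\DF(\theta)\big\},
\end{equation}
where $\lambda$ is a sufficiently large constant depending on $B$. A minimizer exists because, for each support, the objective is continuous and coercive in $\beta(\theta)=(\beta_e(\theta))_e$. The estimator does not use $s$.

For selection we add a bias correction in the spirit of Zhang and Zhang (2014) and Cai et al.\ (2023). Let $q=\lfloor n/4\rfloor$. Define $q\times m$ matrices $A,A'$, with columns $a_k,a_k'$, by
\[
a_{ik}=(v_{ik}-v_{q+i,k})/2,\qquad a'_{jk}=(v_{2q+j,k}-v_{3q+j,k})/2 .
\]
For $u\in\R^{\mathcal D}$, let $\Delta u$ be the $q\times q$ matrix with entries
\[
(\Delta u)_{ij}=(u_{i,2q+j}-u_{q+i,2q+j}-u_{i,3q+j}+u_{q+i,3q+j})/4 .
\]
These differences remove the intercept and the nodal effects:
\begin{equation}\label{diff}
\Delta u(\theta)=A\diag(\gamma)A'^\top,\qquad \|\Delta u\|_F\le\|u\|_2/2 .
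\end{equation}
Let $\Pi$ be the projection onto $\mathcal B$, let $\Gamma(b)=\{\nabla^2\Phi(\Pi b)\}^{-1}$, and write $\hat\beta=\beta(\hat\theta)$. Set
\[
\tilde\beta_e=\Pi\hat\beta_e+\Gamma(\hat\beta_e)\{T_e-\nabla\Phi(\Pi\hat\beta_e)\},
\]
and let $\tilde u\in\R^{\mathcal D}$ collect the last two coordinates of all the $\tilde\beta_e$. The corrected estimator is
\[
\tilde\gamma_k=\hat\gamma_k+R_k\{\tilde u-u(\hat\theta)\},\qquad
R_k(u)=\frac{a_k^\top(\Delta u)a_k'}{\|a_k\|_2^2\|a_k'\|_2^2},
\]
with $R_k=0$ if the denominator vanishes.

\subsection{Asymptotic Theory}

We let $n\to\infty$ under the following conditions.
\begin{itemize}
\item[(C1)] The entries of $V$ are i.i.d.\ from a fixed distribution on $[-1,1]$ with mean $\bar v$ and variance $\sigma^2>0$.
\item[(C2)] For a fixed $\delta\in(0,1/2)$, we have $n\le m\le\exp(n^{1/2-\delta})$, $9\le s\le m^{1/2-\delta}$ and $sL=o(N)$.
\end{itemize}
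A statement holds \emph{for typical $V$} if it holds uniformly over a set of feature matrices whose probability tends to one. Positive constants $c,C$ depend only on $\delta,\sigma,B,\lambda$ and may change between occurrences. Put
\[
\phi_n=\frac{sL^{3/2}}N,\qquad \psi_n=\sqrt{\frac{sL}N}+\phi_n,\qquad \tau_n=\sqrt{\frac LN}+\phi_n .
\]

\begin{theorem}[Minimax rate]\label{T1}
Under (C1) and (C2), the following hold for typical $V$.
\begin{enumerate}
\item (Lower bound) Every estimator $\check\gamma=\check\gamma(X,V)$ satisfies
\[
\sup_{\theta\in\Theta_s}\Pb_\theta(\|\check\gamma-\gamma\|_2\ge c\psi_n)\ge1/2-o(1).
\]
\item (Upper bound) The estimator \eqref{est} satisfies
\[
\sup_{\theta\in\Theta_s}\Pb_\theta(\|\hat\gamma-\gamma\|_2>C\psi_n)\to0 .
\]
\end{enumerate}
\end{theorem}

Within (C2), the benchmark rate of Example \ref{bench} is thus attainable if and only if $s=O(N/L^2)$. Uniform consistency is possible if and only if $s=o(N/L^{3/2})$. Both thresholds lie inside (C2) when $m\ge n^5$ and $\delta\le1/10$. For instance, let $\log m\asymp n^{1/3}$. The restricted isometry theory then reaches $s\asymp n^{4/3}$, the benchmark suggests consistency up to $n^{5/3}$, and consistency actually ends at $n^{3/2}$.

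We turn to selection. A rule $\hat{\mathcal A}=\hat{\mathcal A}(X,V)\subset[m]$ \emph{succeeds at level $t$} if
\[
\{k:|\gamma_k|\ge t\}\subset\hat{\mathcal A}\subset\{k:\gamma_k\ne0\}.
\]
This asks for less than exact recovery, since effects smaller than $t$ may be missed.

\begin{theorem}[Limits of selection]\label{T2}
Under (C1) and (C2), the following hold for typical $V$.
\begin{enumerate}
\item (Masking) For $0<t\le\min(c\phi_n,1)$, every rule satisfies
\[
\sup_{\theta\in\Theta_s:\,\gamma_1=0}\Pb_\theta(1\in\hat{\mathcal A})
+\sup_{\theta\in\Theta_s:\,\gamma_1=t}\Pb_\theta(1\notin\hat{\mathcal A})\ge1-o(1).
\]
\item (Selection threshold) The rule $\{k:|\tilde\gamma_k|>C\tau_n\}$ succeeds at level $3C\tau_n$ with probability tending to one, uniformly on $\Theta_s$. At level $\min(c\tau_n,1)$, every rule has worst-case success probability at most $1/2+o(1)$.
\item ($\sqrt N$-consistency) Uniformly on $\Theta_s$, $\tilde\gamma_1-\gamma_1=O_{\Pb}(N^{-1/2}+\phi_n)$. A uniformly $\sqrt N$-consistent estimator of $\gamma_1$ exists if and only if $sL^{3/2}=O(\sqrt N)$.
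\end{enumerate}
\end{theorem}

The exponent $3/2$ has a simple explanation. Among $m$ features, very many have sample correlation of order $\sqrt{L/n}$ with $v_1$ by chance. The average of their homophily terms is close to $\rho$ times that of $v_1$, where $\rho\asymp L/n$. For independent dyadic covariates the corresponding factor is only $\sqrt L/n$. Effects of size $c\sqrt{L/N}$ are too weak to be located, and $s$ of them together imitate an effect of size $s\rho\sqrt{L/N}\asymp\phi_n$.

The difficulty is that the error of this imitation has squared norm of order $sL$, so a two-point argument does not apply. We instead choose the weak effects at random, in such a way that the error cannot be distinguished from its own negative.

\begin{remark}\label{strict}
If $sL\log n=o(N)$, all the theorems in this article remain true when $\Theta_s$ is restricted by $\mathcal E(\theta)=0$, that is, to natural parameters bounded by $B$.
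\end{remark}

\begin{remark}
The least favorable parameters depend on $V$ and contain many weak effects. The lower bounds concern uniform guarantees given the observed features. They do not contradict the pointwise, fixed-$m$ results of Xing et al.\ (2025). They also make no claim about classes in which every nonzero effect is large.
\end{remark}

\subsection{Non-random Nodal Features}

One might hope to avoid the term $\phi_n$ by constructing the features carefully, for example from an error-correcting code. The next theorem limits what this can achieve.

\begin{theorem}\label{T3}
Assume (C2) and $L/\log n\to\infty$. Let $V\in[-1,1]^{n\times m}$ be any matrix such that, for some $\bar v\in[-1,1]$,
\begin{equation}\label{coh}
\max_{k\ne l}\Big|\frac1n\sum_{i=1}^n(v_{ik}-\bar v)(v_{il}-\bar v)\Big|\le(n^\delta L)^{-1/2}.
\end{equation}
Then there is a feature $k$ for which every estimator satisfies
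\[
\sup_{\theta\in\Theta_s}\Pb_\theta(|\check\gamma_k-\gamma_k|\ge c\phi_n/\log n)\ge1/2-o(1).
\]
Part 1 of Theorem \ref{T2} also holds for this feature, with $\phi_n/\log n$ in place of $\phi_n$. Here $c$ depends only on $\delta$, and the $o(1)$ terms are uniform in $V$.
\end{theorem}

In particular, if $L/\log^2n\to\infty$, no feature matrix satisfying \eqref{coh} permits uniform consistency throughout the range $s\log m=o(N)$.

\section{Conclusion}

Under (C1) and (C2), the $N$ dyads of a dense network give the usual Euclidean rate for homophily only up to $s\asymp N/\log^2m$. Beyond that point, chance correlations among nodal features determine the minimax error, and consistency ends at $N/(\log m)^{3/2}$. No choice of regularizer or information criterion changes these limits. We have not determined the rate for $s\ge\sqrt m$, or whether \eqref{coh} can be removed from Theorem \ref{T3}. The estimator \eqref{est} serves to show that the lower bounds are sharp, and we have not addressed its computation.

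\appendix
\section{Proofs}

\subsection{A masking construction}

Put $M=m^{1-\delta}$ and $\kappa=n^{2-\delta}/L$. By (C2), $s^2/M\le m^{-\delta}$ and $\kappa\ge n^{3/2}$. Let $z_{ik}=v_{ik}-\bar v$ and $z_k=(z_{ik})_{i\le n}$, and define $Z_k\in[-4,4]^{\mathcal D}$ by $Z_k(i,j)=z_{ik}z_{jk}$. For $h\in\R^m$, let $\theta[h]$ be the parameter with
\[
\theta_1=0,\qquad\theta_2=\bar v^2\textstyle\sum_kh_k,\qquad\gamma=h,\qquad\zeta=\eta=-\bar vh .
\]
Then $u(\theta[h])=\sum_kh_kZ_k$ and $\DF(\theta[h])\le3\|h\|_0$. Throughout the proofs, $n$ is sufficiently large.

\begin{definition}
Let $0<\rho\le1$. Feature $k$ is \emph{$\rho$-imitable} if there are a probability vector $(\pi_l)_{l\ne k}$ and numbers $\chi_l\in[-1,1]$ such that the vectors $Y_l=\chi_lZ_l-\rho Z_k\in[-8,8]^{\mathcal D}$ satisfy
\begin{equation}\label{imit}
\Big\|\sum_l\pi_lY_l\Big\|_2^2\le\frac NM,\qquad
\sum_l\pi_l^2\le\frac1M,\qquad
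\sum_{l\ne l'}\pi_l\pi_{l'}e^{|\ip{Y_l}{Y_{l'}}|/\kappa}\le n^\delta .
\end{equation}
\end{definition}

\begin{proposition}\label{mask}
Assume (C2), and let feature $k$ be $\rho$-imitable. There is $c=c(\delta)>0$ with the following property. For $|t_0|\le1/2$ and $0\le t\le c\rho s\sqrt{L/N}$, there are priors $\nu_\pm$ on $\Theta_s$ under which $\gamma_k=t_0\pm t$ almost surely, and
\[
\mathrm{TV}\Big(\int\Pb_\theta\,d\nu_+,\int\Pb_\theta\,d\nu_-\Big)\to0,
\]
uniformly in $V,k,\rho,t_0,t$.
\end{proposition}

\begin{proof}
\emph{Step 1: A location model.} When $\theta_1=0$, we can write $X_{ij}=1\{u_{ij}+\Lambda_{ij}>0\}$ with i.i.d.\ standard logistic variables $\Lambda_{ij}$. For random vectors $U,U'$ independent of $\Lambda$, let $d(U,U')$ be the total variation distance between the laws of $U+\Lambda$ and $U'+\Lambda$. It bounds the distance between the corresponding laws of $X$. It does not increase when an independent vector is added to both arguments, so it is subadditive over independent sums.

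We use the representation $\Lambda_{ij}=2\mathsf K_{ij}G_{ij}$, where $G_{ij}$ is standard normal and the independent variable $\mathsf K_{ij}$ has the Kolmogorov distribution (Andrews and Mallows, 1974; Stefanski, 1991). Since
\[
\Pb(\mathsf K\le x)=\frac{\sqrt{2\pi}}x\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8x^2)},
\]
the precisions $W_{ij}=(2\mathsf K_{ij})^{-2}$ are i.i.d.\ and subexponential. Put $\ip y{y'}_W=\sum W_{ij}y_{ij}y'_{ij}$. Given $W$, let $f_y$ be the density of $y+\Lambda$ with respect to the law of $\Lambda$. Then $\E\{f_y(\Lambda)f_{y'}(\Lambda)\mid W\}=\exp\ip y{y'}_W$.

Let $Y=Y_l$ and $Y'=Y_{l'}$, with $l,l'$ drawn independently from $\pi$. Let $\omega,\omega'$ be bounded scalar variables independent of $Y$. Reveal $W$, bound the $L^1$ distance between the two mixture densities by their $L^2$ distance, and expand the exponential. This gives
\begin{equation}\label{series}
4d(\omega Y,\omega'Y)^2\le\sum_{j\ge1}\frac{(\E\omega^j-\E\omega'^j)^2}{j!}\,\mathfrak m_j,\qquad
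\mathfrak m_j=\E\ip Y{Y'}_W^j .
\end{equation}
All terms are nonnegative, also conditionally on $W$, because $\E(\ip Y{Y'}_W^j\mid W)$ is a weighted squared norm of $\E Y^{\otimes j}$.

\emph{Step 2: Bounds on the series.} Let $\epsilon^2=aL/N$, where $a=a(\delta)\le10^{-4}$ is chosen below. Put $S_K=\sum_{j\ge K}(2\epsilon)^{2j}\mathfrak m_j/j!$. The first condition in \eqref{imit} gives $\mathfrak m_1=\E W_{12}\|\E Y\|_2^2\le CN/M$. By the second condition, the event $l=l'$ contributes to $S_K$ at most
\[
M^{-1}\E\exp\Big(256\epsilon^2\sum W_{ij}\Big)\le M^{-1}e^{CaL}\le M^{-1}m^{\delta/2},
\]
provided $a$ is small enough.

For $l\ne l'$, put $\kappa_1=\kappa\max(1,\E W_{12})$. Given $l,l'$, the difference $\ip Y{Y'}_W-\E W_{12}\ip Y{Y'}$ is a sum of $2N$ independent, centered, uniformly subexponential variables. Since $N/\kappa^2\to0$,
\[
\E\big(e^{|\ip Y{Y'}_W|/\kappa_1}\mid l,l'\big)\le4e^{|\ip Y{Y'}|/\kappa}.
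\]
Also $\sum_{j\ge K}(x|y|)^j/j!\le(x\kappa_1)^Ke^{|y|/\kappa_1}$ whenever $0\le x\kappa_1\le1$. Take $x=4\epsilon^2$, for which $x\kappa_1\le Cn^{-\delta}$. The third condition in \eqref{imit} yields
\[
S_K\le M^{-1}m^{\delta/2}+4n^\delta(Cn^{-\delta})^K .
\]
Fix an integer $K$ with $\delta(K-1)\ge5$. As $s\le n^2$, we obtain
\begin{equation}\label{small}
s^2\epsilon^2\mathfrak m_1\to0,\qquad s^2S_K\to0,\qquad S_2\to0 .
\end{equation}

\emph{Step 3: The priors.} There is a random variable $\Xi\in[-1,1]$, with law depending only on $K$, such that
\[
\E\Xi>0,\qquad \E\Xi^3=\E\Xi^5=\dots=\E\Xi^{2K-1}=0 .
\]
Indeed, take distinct $x_1,\dots,x_K\in(0,1]$. Solve the Vandermonde system $\sum_ic_ix_i^{2j-1}=1\{j=1\}$, $j\le K$. Then let $\Xi=\operatorname{sign}(c_i)x_i$ with probability proportional to $|c_i|$.

Let $r=\lfloor s/9\rfloor\ge s/18$. If $c$ is small enough, then $\epsilon'=t/(\rho r\E\Xi)\le\epsilon$. Let $w_1,\dots,w_r$ be i.i.d.\ copies of $\epsilon'\Xi$, and set
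\[
w_{r+1}=\dots=w_{2r}=\omega,\qquad\omega=\epsilon'\E\Xi-\frac1r\sum_{j\le r}w_j .
\]
Then $\sum_{j\le2r}w_j=t/\rho$ exactly, $|\omega|\le2\epsilon$, and $\E\omega^2\le\epsilon^2/r$. Independently of the weights, draw $l_1,\dots,l_{2r}$ i.i.d.\ from $\pi$. With $\mathbf e_l$ the coordinate vectors of $\R^m$, put
\[
h^\pm=(t_0\pm t)\mathbf e_k\mp\sum_{j\le2r}w_j\chi_{l_j}\mathbf e_{l_j}.
\]
The parameter $\theta[h^\pm]$ has $\gamma_k=t_0\pm t$ and $\DF\le3(2r+1)\le s$. Its linear predictor is
\[
t_0Z_k\mp(U+U'),\qquad U=\sum_{j\le r}w_jY_{l_j},\qquad U'=\omega\sum_{j>r}Y_{l_j}.
\]

\emph{Step 4: Comparison.} The variables $w_1$ and $-w_1$ have the same moments of orders $2,\dots,K$. By subadditivity, \eqref{series} and \eqref{small},
\[
d(U,-U)\le r\,d(w_1Y,-w_1Y)\le r(\epsilon^2\mathfrak m_1+S_K)^{1/2}\to0 .
\]
For a fixed value of $\omega$, \eqref{series} gives $4d(\omega Y,0)^2\le\omega^2\mathfrak m_1+\{\omega/(2\epsilon)\}^4S_2$. Condition on $(w_j,l_j)_{j\le r}$ and use subadditivity again:
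\[
d(U+U',U)\le r\epsilon\sqrt{\mathfrak m_1}+\frac{r\,\E\omega^2}{8\epsilon^2}\sqrt{S_2}\to0 .
\]
The same bound holds for $d(-U-U',-U)$. Hence $d(U+U',-U-U')\to0$.

\emph{Step 5: The parameter space.} Given the weights, $U+U'$ has mean $(t/\rho)\E Y$, whose norm is at most $r\epsilon\sqrt{N/M}\to0$. Let $x_{ij}$ be the entries of $U+U'$ minus this mean. Each is conditionally a sum of $2r$ independent centered terms bounded by $32\epsilon$, so $\E x_{ij}^4\le C(s\epsilon^2)^2$. Since $|u_{ij}|\le5/2+|x_{ij}|$ and $B\ge3$,
\[
(|u_{ij}|-B)_+\le(|x_{ij}|-1/2)_+\le x_{ij}^2 .
\]
Thus $\E\,\mathcal E(\theta[h^\pm])\le CN(s\epsilon^2)^2=o(sL)$, and $\theta[h^\pm]\in\Theta_s$ with probability $1-o(1)$. Let $\nu_\pm$ be the law of $\theta[h^\pm]$ conditioned on this event. The conditioning changes the total variation distance by $o(1)$.

If $sL\log n=o(N)$, Hoeffding's inequality gives $\max|x_{ij}|\le1/2$ with probability $1-o(1)$. We may then condition on $\mathcal E=0$, as required for Remark \ref{strict}.
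\end{proof}

\subsection{Existence of imitable features}

\begin{lemma}\label{rand}
Under (C1) and (C2), for typical $V$, feature $1$ is $\rho$-imitable with $\rho=\delta\sigma^4L/(8n)$.
\end{lemma}

\begin{proof}
Condition on $v_1$. Put $\mu^2=\delta L/(8n)$ and, for $l\ge2$,
\[
\varpi_l=\prod_{i=1}^n(1+\mu z_{i1}z_{il}),\qquad \pi_l=\frac{\varpi_l}{\sum_{l'\ge2}\varpi_{l'}},\qquad\chi_l=1 .
\]
The $\varpi_l$ are positive and i.i.d., with $\E\varpi_l=1$ and $\E\varpi_l^2\le e^{4n\mu^2}=m^{\delta/2}$. By Chebyshev's inequality, $\sum_l\varpi_l\ge m/2$ with probability tending to one. Moreover $\E\varpi_lZ_l=\mu^2\sigma^4Z_1=\rho Z_1$, so $\E\varpi_lY_l=0$. Hence
\[
\E\Big\|\sum_l\varpi_lY_l\Big\|_2^2\le128Nm^{1+\delta/2},\qquad\E\sum_l\varpi_l^2\le m^{1+\delta/2}.
\]
Markov's inequality gives the first two conditions in \eqref{imit}.

For $l\ne l'$, consider the probability measure with density $\varpi_l\varpi_{l'}$. Under it, the $2n$ variables $z_{il},z_{il'}$ are independent, and $\ip{Y_l}{Y_{l'}}$ has mean zero. Changing one variable changes this inner product by at most $Cn$. By the bounded differences inequality, it is sub-Gaussian with variance proxy $Cn^3\le C\kappa^2$. Therefore
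\[
\E\sum_{l\ne l'}\varpi_l\varpi_{l'}e^{|\ip{Y_l}{Y_{l'}}|/\kappa}\le Cm^2,
\]
and Markov's inequality gives the third condition.
\end{proof}

\begin{lemma}\label{fixed}
Under the assumptions of Theorem \ref{T3}, some feature is $\rho$-imitable with $\rho=g/(2en)$, where $g=\lfloor\delta L/(4\log n)\rfloor$.
\end{lemma}

\begin{proof}
Let $M_1=\lceil M\rceil$, and consider the compact symmetric convex sets
\[
\mathcal C_k=\Big\{\sum_{l\ne k}h_lZ_l:\ \|h\|_1\le1,\ \|h\|_\infty\le1/M_1\Big\}.
\]
Suppose $\rho Z_k\notin\mathcal C_k$ for every $k$. By separation, there are linear functionals $F_k$ with $F_k(Z_k)=1$ and $\sup_{\mathcal C_k}F_k<\rho$. For each $k$, fewer than $M_1$ indices $l\ne k$ can have $|F_k(Z_l)|\ge\rho$. Join $k$ to all such $l$. The resulting graph has average degree at most $2(M_1-1)$. By Tur\'an's theorem it has an independent set $I$ with $|I|\ge m/(2M_1)\ge m^\delta/4$.

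Following Alon (2009), consider the entrywise power $G=(F_k(Z_l)^g)_{k,l\in I}$. It has unit diagonal, and its other entries are at most $\rho^g$ in absolute value. Each row evaluates a homogeneous polynomial of degree $2g$ at the points $z_l\in\R^n$. Hence
\[
\operatorname{rank}G\le\binom{n+2g-1}{2g}\le(en/g)^{2g}\le n^{2g}\le m^{\delta/2}.
\]
The inequality $(\tr G)^2\le\operatorname{rank}(G)\|G\|_F^2$ now gives
\[
1\le(en/g)^{2g}\big(|I|^{-1}+\rho^{2g}\big)\le4m^{-\delta/2}+4^{-g},
\]
which is false for large $n$.

So $\rho Z_k=\sum_{l\ne k}h_lZ_l$ for some $k$ and some $h$ as in the definition of $\mathcal C_k$. Since $m-1\ge M_1$, there is a probability vector with $|h_l|\le\pi_l\le1/M_1$. Put $\chi_l=h_l/\pi_l$, with $0/0=0$. Then $\sum\pi_lY_l=0$ and $\sum\pi_l^2\le1/M$. By \eqref{coh}, any two distinct features satisfy
\[
|\ip{Z_l}{Z_{l'}}|=\Big|\ip{z_l}{z_{l'}}^2-\sum_iz_{il}^2z_{il'}^2\Big|\le\max(\kappa,16n)=\kappa .
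\]
Thus $|\ip{Y_l}{Y_{l'}}|\le3\kappa+32\rho^2N\le4\kappa$ for $l\ne l'$, which gives the third condition.
\end{proof}

\subsection{Lemmas for the upper bounds}

Write $\beta=\beta(\theta)$ for the true natural parameters and $\xi_e=T_e-\nabla\Phi(\beta_e)$. The $\xi_e$ are independent, centered and bounded.

\begin{lemma}\label{pred}
For every $V$ and $\theta\in\Theta_s$, with probability at least $1-1/m$,
\[
\|\hat\beta-\beta\|_2^2\le CsL\qquad\text{and}\qquad\DF(\hat\theta)\le Cs .
\]
\end{lemma}

\begin{proof}
Let $\mathrm{KL}(b,b')$ be the Kullback--Leibler divergence between the dyad laws with natural parameters $b$ and $b'$. For all $b,b'\in\R^3$,
\begin{equation}\label{curv}
\mathrm{KL}(b,b')+\dist(b,\mathcal B)^2+\dist(b',\mathcal B)^2\ge c\|b-b'\|_2^2 .
\end{equation}
If both distances are at most $1$, this follows from strong convexity of $\Phi$ on compact convex sets. Otherwise $\|b-b'\|_2$ is at most $1+\operatorname{diam}\mathcal B$ times their sum.

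Put $\hat s=\DF(\hat\theta)$. Comparing the objective \eqref{est} at $\hat\theta$ and at $\theta$, and using \eqref{curv}, we get
\[
c\|\hat\beta-\beta\|_2^2+\lambda L\hat s\le\ip\xi{\hat\beta-\beta}+(2+\lambda)sL .
\]
If $(\gamma',\zeta',\eta')$ is supported on a given set of size $j\ge1$, then $\beta(\theta')$ ranges over a subspace of dimension at most $j+2$. There are at most $(3m)^j$ such sets. Apply Hoeffding's inequality on a $1/2$-net of each unit sphere, of size at most $5^{j+2}$. With probability at least $1-1/m$, the projection of $\xi$ on every such subspace has norm at most $C\sqrt{jL}$. On this event,
\[
\ip\xi{\hat\beta-\beta}\le(c/2)\|\hat\beta-\beta\|_2^2+C_0(s+\hat s)L,
\]
where $C_0$ depends only on $B$. Taking $\lambda\ge2C_0$ proves both claims.
\end{proof}

Under (C1), the entries of $A$ and $A'$ are i.i.d., centered and bounded by $1$, with variance $\alpha=\sigma^2/2$. By Hoeffding's inequality, for typical $V$,
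\begin{equation}\label{cols}
\max_k\Big|\frac{\|a_k\|_2^2}{\alpha q}-1\Big|\le C\sqrt{L/n},\qquad\max_{k\ne l}|\ip{a_k}{a_l}|\le C\sqrt{nL},
\end{equation}
and the same holds for $A'$. Define the seminorm $|h|_V=\|A\diag(h)A'^\top\|_F/(\alpha q)$. We use two published results.

\emph{Hanson--Wright inequality} (Rudelson and Vershynin, 2013). If $x$ has independent centered entries in $[-1,1]$, then
\[
\Pb(|x^\top Qx-\E x^\top Qx|>t)\le2\exp\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|_{\rm op})\}.
\]

\emph{Restricted isometry} (Adamczak et al., 2011, Theorem 3.3). Let $x_1,\dots,x_m\in\R^p$ be independent and centered, and suppose their marginals along unit vectors have subexponential norm at most $C$. Let $1\le j\le\min(m,p)$ and $\ell=\log\{em/(j\sqrt{j/p})\}$. Then every $j$-sparse unit vector $h$ satisfies
\[
\Big|p^{-1}\big\|\textstyle\sum_kh_kx_k\big\|_2^2-1\Big|\le C'\ell\sqrt{j/p}+1/4,
\]
except with probability at most $C'e^{-c\ell\sqrt j}+2\Pb(\max_k|p^{-1}\|x_k\|_2^2-1|\ge1/4)$. Here $C'$ depends only on $C$.

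\begin{lemma}\label{eig}
Assume (C1) and (C2), and let $s'=o(N/L)$ be a sequence of positive integers. For typical $V$, every $s'$-sparse $h\in\R^m$ satisfies
\[
\|h\|_1\le C\sqrt{s'}\,|h|_V,\qquad\|h\|_2\le C\big(1+\sqrt{s'}L/n\big)|h|_V .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: A bound for all vectors.} Apply the restricted isometry theorem to $x_k=a_k\otimes a_k'/\alpha$, with $p=q^2$. The Hanson--Wright inequality controls the marginals, \eqref{cols} controls the norms, and $1\le\ell\le CL$. Let $j=\min(m,\lfloor cq^2/L^2\rfloor)$, which tends to infinity. For typical $V$, we get $\|h\|_2/2\le|h|_V\le2\|h\|_2$ for all $j$-sparse $h$.

As in Cand\`es et al.\ (2006), split an arbitrary $h$ into blocks of $j$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\|h\|_1/\sqrt j$, and there are no such blocks if $j=m$. Hence
\begin{equation}\label{G1}
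\|h\|_2\le2|h|_V+C(L/n)\|h\|_1\qquad\text{for all }h\in\R^m .
\end{equation}

\emph{Step 2: A small-ball bound.} Let $\mathrm{tail}(h)$ be the Euclidean distance from $h$ to the set of $q$-sparse vectors. We claim that, for each fixed $h$,
\begin{equation}\label{ball}
\Pb\{|h|_V<c\,\mathrm{tail}(h)\}\le e^{-cq^2}.
\end{equation}
We may assume $\mathrm{tail}(h)=1$. Then $\sum_k\min(h_k^2,1/q)\ge1$: either $q$ coordinates have $h_k^2\ge1/q$, or the truncation leaves the tail unchanged. So there is a diagonal matrix $D$ with $D_{kk}^2\le\min(h_k^2,1/q)$ and $\tr D^2=1$.

Call a row $i\le q/2$ of $AD$ \emph{good} if its squared distance from the span of the earlier rows is at least $\alpha/4$. Given those rows, this squared distance is a quadratic form in row $i$ of $A$. Its matrix is $Q=DPD$, where $P$ is an orthogonal projection of corank at most $q/2$. We have $1/2\le\tr Q\le1$, $\|Q\|_{\rm op}\le1/q$ and $\|Q\|_F^2\le1/q$. By the Hanson--Wright inequality, the row is bad with conditional probability at most $2e^{-cq}$. Therefore, except with probability $2^q(2e^{-cq})^{\lfloor q/4\rfloor}$, there are $n_0\ge q/4$ good rows.

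The Gram matrix of the good rows has determinant at least $(\alpha/4)^{n_0}$ and trace at most $n_0$. Any subcollection of its eigenvalues has product at most $e^{n_0}$. So at least $n_0/2$ eigenvalues are at least $c_1=\{\alpha/(4e)\}^2$. By interlacing and $A\diag(h)^2A^\top\succeq AD^2A^\top$, the matrix $A\diag(h)$ has at least $q/8$ singular values that are at least $\sqrt{c_1}$.

Thus there is an orthogonal projection $P'$ of rank $\lceil q/8\rceil$, determined by $A$ and $h$, such that
\[
\|A\diag(h)A'^\top\|_F^2\ge c_1\|P'A'^\top\|_F^2 .
\]
Given $A$, the quantity $\|P'A'^\top\|_F^2$ is a quadratic form in the entries of $A'$ with mean at least $\alpha q^2/8$. Its matrix has operator norm $1$ and squared Frobenius norm at most $q^2$. It is therefore at least $\alpha q^2/16$, except with probability $2e^{-cq^2}$. This proves \eqref{ball}.

\emph{Step 3: Uniformity.} The $s'$-sparse unit vectors have an $n^{-3}$-net of size $e^{Cs'L}=e^{o(q^2)}$, formed support by support. On each support $|h|_V\le C\|h\|_1\le Cn\|h\|_2$, and $\mathrm{tail}$ is $1$-Lipschitz. By \eqref{ball}, for typical $V$, all $s'$-sparse $h$ satisfy $\mathrm{tail}(h)\le C|h|_V+\|h\|_2/n$. Separating the $q$ largest coordinates and using \eqref{G1}, we get
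\begin{align*}
\|h\|_1&\le\sqrt{\min(s',q)}\,\|h\|_2+\sqrt{s'}\,\mathrm{tail}(h)\\
&\le2\sqrt{\min(s',q)}\,\|h\|_2+C\sqrt{s'}\,|h|_V\\
&\le C\sqrt{s'}\,|h|_V+C(L/\sqrt n)\|h\|_1 .
\end{align*}
Since $L/\sqrt n\to0$, the first claim follows. Substituting it in \eqref{G1} gives the second.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Lower bound.} Apply Lemma \ref{rand} and Proposition \ref{mask} with $t_0=0$ and $t=c\phi_n$. An estimator with error less than $t$ identifies the sign of $\gamma_1$. So every estimator has error at least $c\phi_n$ with worst-case probability at least $1/2-o(1)$.

The other term follows from Fano's inequality. Take $r'=\lfloor s/3\rfloor$ disjoint groups of $\lfloor m/r'\rfloor\ge\sqrt m$ features. Independently in each group, give one uniformly chosen coordinate of $h$ the value $\pm\epsilon$, with a fair sign and with $\epsilon$ as in Proposition \ref{mask}. The other coordinates are zero. The calculation in Step 5 of that proof shows that $\theta[h]\in\Theta_s$ with probability $1-o(1)$. It also gives $\mathcal E=0$ with probability $1-o(1)$ in the setting of Remark \ref{strict}.

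Given the other groups, two choices within one group have divergence at most $\|u-u'\|_2^2/8\le16aL$. Hence any estimator identifies that group's choice with probability at most $(16aL+\log2)/(L/2)\le0.01$. Round $\check\gamma$ to the nearest choice in each group. By Markov's inequality, at least half of the groups are wrong with probability at least $0.98$. Each wrong group contributes at least $\epsilon^2/2$ to $\|\check\gamma-\gamma\|_2^2$. The error is thus at least $c\sqrt{sL/N}$ with worst-case probability at least $0.98-o(1)$. The larger of the two bounds proves part 1.

\emph{Upper bound.} By Lemma \ref{pred} and \eqref{diff}, with probability at least $1-1/m$ the vector $\hat\gamma-\gamma$ is $Cs$-sparse and $|\hat\gamma-\gamma|_V\le C\sqrt{sL/N}$. Lemma \ref{eig} then gives
\begin{equation}\label{l1}
\|\hat\gamma-\gamma\|_1\le Cs\sqrt{L/N},\qquad\|\hat\gamma-\gamma\|_2\le C\psi_n ,
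\end{equation}
which proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Lower bounds.} For part 1, use Lemma \ref{rand} and apply Proposition \ref{mask} with both of its parameters $t_0$ and $t$ equal to half the present $t$. The two priors have $\gamma_1=0$ and $\gamma_1=t$, and their mixtures are at distance $o(1)$.

If $\phi_n\ge\sqrt{L/N}$, the negative statement in part 2 follows from part 1. Otherwise $c\tau_n\le\epsilon$ for small $c$. Take $\theta[\epsilon\mathbf e_l]$ with $l$ uniform on $[m]$; this parameter has $\mathcal E=0$ and lies in $\Theta_s$. Success means $\hat{\mathcal A}=\{l\}$, which has probability at most $0.01$ by Fano's inequality.

Necessity in part 3 follows from the bound $c\phi_n$ for $\gamma_1$ in the preceding proof.

\emph{Upper bounds.} By \eqref{diff},
\[
\tilde\gamma_k-\gamma_k=R_k\{\tilde u-u(\theta)\}-\sum_{l\ne k}\frac{\ip{a_k}{a_l}\ip{a_k'}{a_l'}}{\|a_k\|_2^2\|a_k'\|_2^2}(\hat\gamma_l-\gamma_l).
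\]
Work on the event of Lemma \ref{pred}. By \eqref{cols} and \eqref{l1}, the sum is at most $C(L/n)s\sqrt{L/N}\le C\phi_n$ in absolute value, for every $k$.

The coefficients of the linear functional $R_k$ are bounded by $C/N$. The map $\Gamma$ is bounded and Lipschitz, and the third derivatives of $\Phi$ are bounded on $\R^3$. Taylor's theorem gives
\[
\tilde\beta_e-\beta_e=\Gamma(\beta_e)\xi_e+\{\Gamma(\hat\beta_e)-\Gamma(\beta_e)\}\xi_e+O(\|\Pi\hat\beta_e-\beta_e\|_2^2).
\]
We bound the contribution of each term to $R_k\{\tilde u-u(\theta)\}$.

The first contribution is sub-Gaussian with variance proxy $C/N$. It is $O_{\Pb}(N^{-1/2})$ for a given $k$. With probability tending to one, it is at most $C\sqrt{L/N}$ in absolute value for all $k$.

For the second, consider all vectors $\beta'=\beta(\theta')$ with $\DF(\theta')\le Cs$ and $\|\beta'-\beta\|_2^2\le CsL$. This set contains $\hat\beta$ and has a $(1/n)$-net of size $e^{CsL}$. With a fixed net point in place of $\hat\beta$, the contribution is sub-Gaussian with variance proxy $CsL/N^2$. A union bound over the net and over $k$ bounds all these contributions by $CsL/N$, with probability tending to one. Passing from $\hat\beta$ to the net costs $O(1/N)$.

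The third contribution is at most $(C/N)\{\|\hat\beta-\beta\|_2^2+\mathcal E(\theta)\}\le CsL/N$.

Since $sL/N\le\phi_n$, we conclude that $\tilde\gamma_1-\gamma_1=O_{\Pb}(N^{-1/2}+\phi_n)$ and that $\max_k|\tilde\gamma_k-\gamma_k|\le C\tau_n$ with probability tending to one. Both statements are uniform on $\Theta_s$, and they give the positive claims in parts 2 and 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Lemma \ref{fixed} provides a $\rho$-imitable feature $k$ with $\rho\ge cL/(n\log n)$. For this feature, $\rho s\sqrt{L/N}\ge c\phi_n/\log n$. Proposition \ref{mask} with $t_0=0$ gives the estimation bound. The masking statement follows from Proposition \ref{mask} exactly as in part 1 of Theorem \ref{T2}.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abramovich, F. and V. Grinshtein (2016). Model selection and minimax estimation in generalized linear models. \emph{IEEE Trans. Inform. Theory} 62, 3721--3730.
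\item Adamczak, R., A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constr. Approx.} 34, 61--88. arXiv:0904.4723.
\item Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. \emph{Combin. Probab. Comput.} 18, 3--15.
\item Andrews, D. F. and C. L. Mallows (1974). Scale mixtures of normal distributions. \emph{J. R. Stat. Soc. B} 36, 99--102.
\item Armstrong, T. B., M. Koles\'ar, and S. Kwon (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
\item Baraniuk, R., M. Davenport, R. DeVore, and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 253--263.
\item Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
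\item Cai, T. T., Z. Guo, and R. Ma (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118, 1319--1332.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Cand\`es, E. J., J. Romberg, and T. Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 1207--1223.
\item Fan, Z., Y. Shen, H. Wang, and Y. Wu (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.
\item Fengler, A. and P. Jung (2019). On the restricted isometry property of centered self Khatri--Rao products. arXiv:1905.09245.
\item Foster, D. P. and E. I. George (1994). The risk inflation criterion for multiple regression. \emph{Ann. Statist.} 22, 1947--1975.
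\item Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85, 1033--1063.
\item Holland, P. W. and S. Leinhardt (1981). An exponential family of probability distributions for directed graphs. \emph{J. Amer. Statist. Assoc.} 76, 33--50.
\item Javanmard, A. and A. Montanari (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46, 2593--2622.
\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Raskutti, G., M. J. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.
\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
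\item Stefanski, L. A. (1991). A normal scale mixture representation of the logistic distribution. \emph{Statist. Probab. Lett.} 11, 69--70.
\item Stein, S. and C. Leng (2021). An annotated graph model with differential degree heterogeneity for directed networks. arXiv:2108.09504.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. \emph{Electron. J. Stat.} 6, 38--90.
\item Xing, Z., Y. X. R. Wang, A. T. A. Wood, and T. Zou (2025). Regularization and selection in a directed network model with nodal homophily and nodal effects. arXiv:2504.04622.
\item Yan, T., B. Jiang, S. E. Fienberg, and C. Leng (2019). Statistical inference in a directed network model with covariates. \emph{J. Amer. Statist. Assoc.} 114, 857--868.
\item Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.
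\end{list}

\end{document}
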